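# Learning LWF Chain Graphs: an Order Independent Algorithm that Is Optimal up to a Polynomial Factor on Every Hereditary Class of Skeletons

Claude

*Autonomous unpublished manuscript*

## Abstract

LWF chain graphs describe direct effects and symmetric interactions in a single graph. We study how many conditional independence tests are needed to learn them, assuming faithfulness, error-free tests, and conditioning sets of unrestricted size. We give one deterministic, order independent algorithm that recovers the largest chain graph of every model.

On every class of skeletons closed under vertex deletion, its worst-case number of tests on at most $n$ variables is within a factor $O(n^6)$ of the optimum. Only the constant in this factor depends on the class. The optimum is taken over all algorithms that are correct on every chain graph, including randomized ones designed for the class.

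Up to this factor, the optimum is $2^n$ if two vertices can have arbitrarily many common neighbors. Otherwise it is $2^{\theta(n)}$, where $\theta(n)$ is the largest number of paths in an induced theta subgraph on at most $n$ vertices. This identifies exactly the hereditary classes that can be learned with polynomially many tests, and shows that they can be learned in polynomial time. For almost every skeleton, $n^{\Theta(\log n)}$ tests are necessary and sufficient in the worst case over its chain graphs, whereas the PC-like algorithm makes $2^{\Omega(n)}$.

## 1 Introduction

A probabilistic graphical model uses a graph to record the conditional independencies of a distribution. Bayesian networks use directed acyclic graphs (DAGs), and Markov networks use undirected graphs. The *LWF chain graphs* (CGs) of Lauritzen and Wermuth (1989) and Frydenberg (1990) contain both families, so they can represent systems in which some relations are causal and others are symmetric.

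*Constraint-based* algorithms learn the graph from conditional independence tests, and the number of tests governs how far they scale. The methods available for LWF CGs include:

1. the IC-like algorithm (Studený, 1997);
2. the decomposition-based LCD algorithm (Ma et al., 2008);
3. the inclusion optimal CKES algorithm (Peña et al., 2014);
4. exact solvers (Sonntag et al., 2015; Kook and Mogensen, 2026);
5. the Markov blanket algorithm MbLWF (Javidian et al., 2020b);
6. the PC-like algorithm and its order independent variants (Javidian et al., 2020a);
7. the SGI algorithm, which covers a larger family of graphs (Meek and Sadeghi, 2026).

Javidian et al. (2020a) introduced the PC-like algorithm to make learning scalable. For $n$ variables and maximum degree $k$, it makes $O(n^{k+2})$ tests. It also always makes at least $2^{k-1}$, since it tries every subset of the other neighbors before accepting an edge. The bound for SGI has a separating set parameter in the exponent of $n$. The bound for MbLWF is exponential in the size of a Markov blanket, which can be linear in $n$ when $k=3$. These results give sufficient conditions for scalability. They do not say which structures can be learned efficiently, or how far any algorithm is from the best possible.

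More is known when the graph is promised to be a DAG. Mokhtarian et al. (2021) give an algorithm that is exponential only in the in-degree. Building on Shiragur et al. (2024) and Zhang et al. (2024), Franquesa Monés et al. (2026) prove that $n^{O(s)}$ tests suffice and $2^{\Omega(s)}$ are necessary, where $s$ is the size of the largest undirected clique of the essential graph. Theirs is the closest earlier result to ours. Its analogue for CGs is false: we show that the planar, triangle-free skeleton $K_{2,n-2}$ already requires $\Omega(2^n)$ tests.

Throughout, the bounds assume faithfulness and error-free tests, with no limit on the size of conditioning sets. Competing algorithms must be correct on every CG. This paper makes four contributions.

**(1)** We give an algorithm, *RAS4LWF* (**R**efining **A**ncestral **S**ets for LWF CGs), that returns the largest CG without being told any bound on the structure (Section 3). Even when tests err, it is order independent and returns a valid CG (Section 4.1).

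**(2)** We prove a lower bound on the number of tests for each individual skeleton (Section 4.2).

**(3)** Our main result, Theorem 5, determines the optimal number of tests for every hereditary class of skeletons up to a factor $O(n^6)$, whose constant depends on the class. RAS4LWF attains the bound on all these classes simultaneously (Section 4.3).

**(4)** We evaluate the optimum on standard graph classes, and show that it is $n^{\Theta(\log n)}$ for almost every skeleton (Section 5).

## 2 Definitions and Concepts

**Undirected graphs.** We write $H[X]$ for the subgraph induced by $X$, and $H+uv$ and $H-uv$ for $H$ with the edge $uv$ present and absent. The *neighborhood* $N(X)$ consists of the vertices outside $X$ that are adjacent to $X$, and $N[u]=N(u)\cup\{u\}$. A *clique* is any complete set, possibly empty. The largest size of a clique is $\omega(H)$. The *codegree* $c(H)$ is the largest number of common neighbors of two distinct vertices. A class of graphs is *hereditary* if it is closed under isomorphism and vertex deletion.

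A *$t$-theta* consists of two vertices $u,v$, adjacent or not, and $t$ internally disjoint $u$–$v$ paths of length at least two, with no other edges. We write $\theta(H)$ for the largest $t$ such that $H$ has an induced $t$-theta.

A set $X$ is *convex* if it contains every induced path whose ends lie in $X$. Equivalently, the neighborhood of each connected component of $H-X$ is a clique. This is the minimal path convexity of Duchet (1988), and the collapsibility condition of Asmussen and Edwards (1983). If $X$ is convex, then a subset of $X$ is convex in $H[X]$ exactly when it is convex in $H$. The smallest convex set containing $X$ is $\operatorname{hull}(X)$. It is computed in polynomial time by repeatedly adding a shortest path through a component of the complement between two nonadjacent neighbors of that component.

**Chain graphs.** Our terminology follows Lauritzen (1996). A CG $G$ on a set $V$ of $n\ge2$ vertices has directed and undirected edges and no partially directed cycle. Its *skeleton* is obtained by ignoring directions. Its *chain components* are the connected components of its undirected part. We fix an ordering of them in which all arrows point forward. For a chain component $C$, $pa(C)$ is the set of vertices with an arrow into $C$.

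A set is *ancestral* if it contains the parents and the undirected neighbors of each of its members. Unions and intersections of ancestral sets are ancestral, and $An(X)$ is the smallest ancestral set containing $X$. The *moral graph* $G^m$ is the skeleton with each $pa(C)$ made complete. We write $G_W$ for the CG induced by $W$. A set $S$ *c-separates* $A_1$ from $A_2$ if it separates them in $(G_{An(A_1\cup A_2\cup S)})^m$.

A *complex* is an induced subgraph $a\to v_1-\cdots-v_r\leftarrow b$. Two CGs are *Markov equivalent*, meaning that they have the same c-separations, if and only if their skeletons and complexes agree (Frydenberg, 1990). The *largest CG* of an equivalence class is the member whose arrows occur in every member.

**Learners.** With *perfect information* about $G$, the test $A_1\perp\!\!\!\perp A_2\mid S$ reports independence exactly when $S$ c-separates $A_1$ from $A_2$. These are the independencies of a distribution faithful to $G$, and such a distribution always exists (Peña, 2011).

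A *learner* is an adaptive, possibly randomized algorithm with the following property: for every CG $G$, given perfect information, it returns a graph equivalent to $G$ with probability at least $2/3$. We count its tests in the worst case over its random choices. Learners may test arbitrary disjoint sets $A_1,A_2,S$. Our algorithm only uses singletons $A_1,A_2$.

## 3 RAS4LWF: an Ancestral Set Algorithm for Learning LWF CGs

If $W$ is ancestral, then testing each pair given the rest of $W$ reveals $M=(G_W)^m$. Call an edge of $M$ *true* if it belongs to the skeleton of $G$, and *false* otherwise. To expose a false edge $uv$, a test must leave the common child components of $u$ and $v$, and their descendants, out of the conditioning set. We search for the set to leave out among the following sets.

**Definition 1.** Let $u\ne v$ be vertices of an undirected graph $H$. A set $D\subseteq V(H)\setminus\{u,v\}$ is a *candidate* for $\{u,v\}$ if the neighborhood of every component of $H[D]$ contains $u$ and $v$ and is a clique of $H+uv$. Let $\nu(H)$ be the largest number of candidates for a single pair, and let $\nu^*(H)$ be the maximum of $\nu$ over the induced subgraphs of $H$.

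The empty set is always a candidate. The complement of a candidate is convex in $H+uv$.

**Example 1 (The skeleton can have many candidates).** Let $H=K_{2,n-2}$, with $u,v$ forming the side of size two. Every set $D$ of the other vertices is a candidate. Put $u\to w\leftarrow v$ for $w\in D$, and $u-w-v$ for the remaining $w$. All these CGs with $D\neq\emptyset$ have the same moral graph. The only set that separates $u$ from $v$ is $V\setminus(D\cup\{u,v\})$.

**Example 2 (The moral graph can have far more).** Let $z$ be the common child of $n-1$ otherwise isolated vertices. The skeleton is a star, with $\nu^*\le 2$. The moral graph is complete, so each pair has $2^{n-2}$ candidates in it.

The algorithm sees only moral graphs, but its cost must be bounded in terms of the skeleton. We achieve this by guessing a set that the candidate avoids.

Let $B\subseteq W$, let $uv$ be an edge of $M$ with an end in $B$, and let $m$ be the number of maximal cliques of $M$ that contain $u$ and $v$. The *anchors* of $uv$ and their *prices* are as follows.

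- For each $a\in W$, the set $A=\{a\}$ is an anchor with price $n$.
- For each maximal clique $Q\supseteq\{u,v\}$ and each $Y\subseteq Q\setminus\{u,v\}$, the set $A=Q\setminus Y$ is an anchor with price $m\,|Q|\binom{|Q|}{|Y|}$.

A set that arises in several ways is treated as several anchors. Let $\mathcal D(uv,A)$ be the family of candidates for $\{u,v\}$ in $M$ that are contained in $B\setminus A$. The *cost* of the anchor is its price times $|\mathcal D(uv,A)|$. Note that $\mathcal D(uv,\{u\})=\mathcal D(uv,\{v\})$ consists of all candidates inside $B$.

---

**Algorithm 1: RAS4LWF**

**Input:** a set $V$ of variables and a conditional independence test.
**Output:** a CG $\hat G$ on $V$.

Start with no edges in $\hat G$, and call Refine$(V,V)$.

**Refine$(B,W)$:**

1. Form $M$ on $W$ by joining $x$ and $y$ unless $x\perp\!\!\!\perp y\mid W\setminus\{x,y\}$.
2. For $t=1,2,4,\dots$, perform steps 3 to 5.
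3. *Search.* Consider every edge $uv$ of $M$ with an end in $B$, every anchor $A$ of $uv$ of cost at most $t$, and every $D\in\mathcal D(uv,A)$. Put $S=W\setminus(D\cup\{u,v\})$. If $u\perp\!\!\!\perp v\mid S$, record the set
$$L=S\cup\{u,v\}\cup\{w\in D:\ u\perp\!\!\!\perp v\mid S\cup\{w\}\}.$$
4. *Split.* If some recorded set does not contain $B$, partition $B$ into classes of vertices that lie in the same recorded sets. For each class $B'$, let $W'$ be the intersection of $W$ with all recorded sets containing $B'$, and call Refine$(B',W')$. Then return.
5. *Finish.* If the anchor $\{u\}$ has cost at most $t$ for every edge $uv$ of $M$ with an end in $B$, add all these edges to $\hat G$. Leave those inside $B$ undirected and direct the others into $B$. Then return.

---

The test defining $L$ is the one that Ma et al. (2008) use for complex recovery. Using such tests to find ancestral sets follows Shiragur et al. (2024) and Franquesa Monés et al. (2026), who do this for DAGs. The new ingredients are the choice of tests in step 3 and its analysis.

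**Theorem 1.** *Given perfect information about an LWF CG $G$, Algorithm 1 returns the largest CG equivalent to $G$.*

**Computational Complexity Analysis of Algorithm 1.** For an undirected graph $H$, put
$$\beta(H)=\sum_{i=0}^{\omega(H)}\binom{c(H)+2}{i}\ \le\ \min\left\{2^{c(H)+2},\ (c(H)+3)^{\omega(H)}\right\}.$$

**Theorem 2.** *Given perfect information about an LWF CG with skeleton $H$, Algorithm 1 makes*
$$O\!\left(\min\{\,n^6\beta(H)^2\nu^*(H),\ n^5 2^n\,\}\right)$$
*tests. Its running time is at most this bound times a fixed polynomial in $n$.*

Both theorems are proved in Appendix A. The central step is Lemma 3. It finds a false edge and an anchor whose candidates all lie in a region where the moral graph agrees with the skeleton.

## 4 Order Independence and Optimality

The results of this section are proved in Appendix B.

### 4.1 Order Independence

With finite data, tests may err and their answers may fit no CG. We then assume only that the answer to $u\perp\!\!\!\perp v\mid S$ is determined by the unordered pair $\{u,v\}$ and the set $S$. As in the stable algorithms of Colombo and Maathuis (2014) and Javidian et al. (2020a), Algorithm 1 completes a whole round of searching before it updates its state.

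**Theorem 3.** *For arbitrary test answers, Algorithm 1 terminates and returns a CG. Neither the output nor the set of tests performed depends on the order of the variables.*

### 4.2 A Lower Bound for Every Skeleton

Each candidate of the skeleton gives rise to a different model, and a single test can check only one of these models.

**Theorem 4.** *For every undirected graph $H$, every learner makes at least $\nu(H)/3-1$ tests on some CG with skeleton $H$.*

For complete graphs, this is essentially the clique argument of Zhang et al. (2024) and Franquesa Monés et al. (2026). Our proof uses the correctness of the learner only on CGs whose skeleton is $H$, or $H$ with one edge removed.

### 4.3 Hereditary Classes

Let $\mathcal H$ be a hereditary class that contains a graph with two vertices. Let $\mathrm{OPT}_{\mathcal H}(n)$ be the least $q$ for which some learner makes at most $q$ tests on every CG that has at most $n$ vertices and its skeleton in $\mathcal H$. Let $\theta_{\mathcal H}(n)$ be the maximum of $\theta(H)$ over the same skeletons, and define
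$$\tau_{\mathcal H}(n)=\begin{cases}\theta_{\mathcal H}(n)&\text{if the graphs in $\mathcal H$ have bounded codegree,}\\ n&\text{otherwise.}\end{cases}$$

**Theorem 5.** *For every such class $\mathcal H$ and every $n\ge2$,*
$$\mathrm{OPT}_{\mathcal H}(n)\ \ge\ 2^{\tau_{\mathcal H}(n)}/24 .$$
*Given perfect information, Algorithm 1 makes $O(n^6\,2^{\tau_{\mathcal H}(n)})$ tests on every CG that has at most $n$ vertices and its skeleton in $\mathcal H$. The constant depends only on $\mathcal H$. In particular, the following are equivalent:*

*(a) $\mathrm{OPT}_{\mathcal H}(n)$ is bounded by a polynomial;*

*(b) $\mathcal H$ has bounded codegree and $\theta_{\mathcal H}(n)=O(\log n)$;*

*(c) Algorithm 1 runs in polynomial time on the CGs with skeleton in $\mathcal H$.*

If $\mathcal H$ is also closed under edge deletion, the lower bound holds even for algorithms that are promised a skeleton in $\mathcal H$, by the remark after Theorem 4.

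A weaker comparison holds with no dependence on a class.

**Theorem 6.** *Let $H$ be any graph on $n$ vertices, let $\mathcal H$ consist of the copies of its induced subgraphs, and let $q=\mathrm{OPT}_{\mathcal H}(n)$. Given perfect information about a CG with skeleton $H$, Algorithm 1 makes at most $n^6\,2^{O(\log^2(2q))}$ tests. The implied constant is absolute.*

## 5 Evaluation

We evaluate the bounds analytically. Table 1 applies Theorem 5 to some familiar classes, and Appendix C gives the calculations.

**Table 1:** The optimal number of tests, up to a factor $O(n^6)$. The parameters $k,r,g$ are fixed.

| Class of skeletons | Tests |
|---|---|
| Maximum degree at most $k$ | polynomial |
| No $K_{2,r}$ minor (for example, outerplanar) | polynomial |
| Induced subgraphs of $t$-thetas with $t$ inner vertices per path, $t\geq 1$ | $2^{\sqrt n}$ |
| Girth at least $g\ge5$ | $2^{\,n/(\lceil g/2\rceil-1)}$ |
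| Planar; bipartite; chordal; treewidth at most two | $2^n$ |

In the first row, Algorithm 1 makes $O(8^k n^6)$ tests, so the degree no longer appears in the exponent of $n$. The last row separates CGs from DAGs. A graph promised to be a DAG is learned with polynomially many tests if its skeleton is planar or bipartite, because its cliques are then bounded (Franquesa Monés et al., 2026).

Typical graphs have linear degree and codegree. They are nevertheless much easier than the worst planar graphs.

**Theorem 7.** *The following hold for a fraction $1-o(1)$ of the graphs $H$ on $n$ labeled vertices, given perfect information. On every CG with skeleton $H$, Algorithm 1 uses $n^{O(\log n)}$ tests and time, while the PC-like algorithm makes $2^{\Omega(n)}$ tests. Every learner makes $n^{\Omega(\log n)}$ tests on some CG with skeleton $H$.*

These results concern the number of tests and the running time. They give no guarantee of accuracy in finite samples. Algorithm 1 conditions on up to $n-2$ variables. Some use of large sets is unavoidable: with conditioning sets of bounded size, even undirected graphs of degree $k$ can require $n^{\Omega(k)}$ tests (Korhonen et al., 2024).

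## Appendix A. Correctness and Complexity of Algorithm 1

In this appendix we have perfect information about a CG $G$ with skeleton $H$. We write $c,\omega,\beta,\nu^*$ for the parameters of $H$.

**Lemma 1.** *Let $W$ be ancestral, let $S\cup\{u,v\}\subseteq W$, and suppose $u\perp\!\!\!\perp v\mid S$. Then*
$$L=S\cup\{u,v\}\cup\{w\in W\setminus(S\cup\{u,v\}):\ u\perp\!\!\!\perp v\mid S\cup\{w\}\}$$
*is ancestral. If $uv$ is an edge of $(G_W)^m$, then $L\ne W$.*

**Proof.** Call an ancestral set $R$ *good* if $S\cup\{u,v\}\subseteq R\subseteq W$ and $S$ separates $u$ from $v$ in $(G_R)^m$. Every good set $R$ lies in $L$. Indeed, for $w\in R$, the moral graph used for the test given $S\cup\{w\}$ is a subgraph of $(G_R)^m$.

The set $R_0=An(S\cup\{u,v\})$ is good. Let $w\in L\setminus R_0$, let $C$ be its chain component, and put $R_1=R_0\cup An(w)$. Then $C$ is disjoint from $R_0$ and has no children in $R_1$. Its neighborhood in $(G_{R_1})^m$ is therefore the clique $pa(C)$. A shortest $u$–$v$ path avoiding $S$ in this graph would avoid $C$, and hence $w$. This contradicts $w\in L$, so there is no such path and $R_1$ is good. Thus $L$ is a union of good sets, and is ancestral.

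If $uv$ is an edge of $(G_W)^m$, then it is false, because $u$ and $v$ are separated. So $u,v\in pa(C')$ for some chain component $C'\subseteq W$. No set meeting $C'$ c-separates $u$ from $v$, so $L\cap C'=\emptyset$. ∎

The next lemma is related to the existence of leaves in a decomposition by clique separators (Leimer, 1993). We prove the form that we need.

**Lemma 2.** *Let $K$ be a clique of an undirected graph $M$, let $F$ be a vertex set not contained in $K$, and let $X=\operatorname{hull}(K\cup F)$. Then there is $u\in F$ such that the set $A_0=N[u]\cap X$ is a clique, or is contained in $\operatorname{hull}(\{u,a\})$ for some $a\in X$.*

**Proof.** Take all neighborhoods in $M[X]$. Call a nonempty connected set $P\subseteq X\setminus K$ a *cap* if $N(P)$ is a clique. Each component of $M[X\setminus K]$ is a cap, so there is an inclusion-minimal cap $P$. The set $X\setminus P$ is convex and contains $K$. It therefore cannot contain $F$, and we choose $u\in P\cap F$.

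If $P=\{u\}$, then $A_0$ is a clique. Assume $P\ne\{u\}$. If $u$ were adjacent to all of $N(P)$, each component of $M[P\setminus\{u\}]$ would be a smaller cap. So some $a\in N(P)$ is not adjacent to $u$. Put $J=\operatorname{hull}(\{u,a\})\subseteq X$. It suffices to prove $P\cup N(P)\subseteq J$.

Suppose that a component $R$ of $M[X\setminus J]$ meets $P\cup N(P)$. Since $J$ is convex, $N(R)$ is a clique. If $R$ missed $N(P)$, it would be a cap inside $P\setminus\{u\}$. So $R$ contains a vertex $q\in N(P)$. As $N(P)$ is a clique, we get $N(P)\subseteq R\cup N(R)$. Hence $a\in N(R)$, and so $u\notin N(R)$.

Let $P'$ be the component of $M[X\setminus(R\cup N(R))]$ that contains $u$. It avoids $N(P)$, so $P'\subseteq P$. Also $N(P')\subseteq N(R)$, so $P'$ is a cap. Minimality gives $P'=P$. But then $q\in N(R)$, which contradicts $q\in R$. ∎

Call a pair $(B,W)$ with $\emptyset\ne B\subseteq W$ *valid* if $W$ and $W\setminus B$ are ancestral. In that case $B$ is a union of chain components, and step 1 computes $M=(G_W)^m$.

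**Lemma 3.** *Let $(B,W)$ be valid, and suppose that some false edge of $M$ has an end in $B$. Then there are such an edge $uv$, an anchor $A$ of cost at most $n^2\beta^2\nu^*$, and a candidate $D^*\in\mathcal D(uv,A)$ with*
$$u\perp\!\!\!\perp v\mid W\setminus(D^*\cup\{u,v\}).$$

**Proof.** Let $C$ be the last chain component in $B$ that contains an end of a false edge. Let $E$ be the set of vertices of $W\setminus C$ that can be reached from $C$ along undirected edges and forward arrows. Since $W\setminus B$ is ancestral, $E\subseteq B$. By the choice of $C$, no false edge meets $E$.

Let $K=pa(C)$, and let $F$ be the set of ends of the false edges that meet $C$. Put $X=\operatorname{hull}(K\cup F)$, with the hull taken in $M$.

**Step 1: $W\setminus E$ is convex, and $X\cap E=\emptyset$.** Suppose that an induced path of $M$ has both ends outside $E$ and meets $E$. Let $C'$ be the last chain component in $E$ that it meets, and take a maximal subpath inside $C'$. The vertices just before and after this subpath are joined to $C'$ by true edges. By the choice of $C'$, neither is a child of $C'$. So both lie in $pa(C')$ and are adjacent in $M$, a contradiction.

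Thus $W\setminus E$ is convex. It contains $K\cup F$, so it contains $X$.

**Step 2: $N(C\cup E)\subseteq X$ in $M$.** Let $w\in N(C\cup E)$. Choose a neighbor $x\in C\cup E$ of $w$ in the earliest possible chain component.

Suppose $x\in E$. Then $wx$ is true, and it must be $w\to x$. The chain component of $x$ also has a parent $x'\in C\cup E$. This $x'$ is earlier than $x$ and is adjacent to $w$ in $M$, a contradiction.

So $x\in C$. If $wx$ is true then $w\in K$, and otherwise $w\in F$.

**Step 3: choosing the edge and the candidate.** The set $K$ is a clique and $F$ meets $C$, so Lemma 2 applies. Let $u$ and $A_0=N[u]\cap X$ be as in that lemma. Choose $v$ so that $uv$ is a false edge meeting $C$. Then $v\in A_0$.

Let $D^*$ be the union of the components of $M[E]$ that are adjacent to both $u$ and $v$. By Step 1, it is a candidate and lies in $B\setminus X$.

The set $W\setminus D^*$ is ancestral, because each component of $M[E]$ contains all children and undirected neighbors in $W$ of its members. Any chain component of $G_W$ having both $u$ and $v$ as parents lies in $E$, since one of $u,v$ is in $C$. It therefore lies in $D^*$. So $u$ and $v$ are nonadjacent in $(G_{W\setminus D^*})^m$, which gives the required independence.

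**Step 4: at most $\nu^*$ candidates for $\{u,v\}$ in $M$ avoid $A_0$.** Put $T=(C\cup E)\setminus X$. No false edge meets $T$, so
$$M[T\cup\{u,v\}]=H[T\cup\{u,v\}]+uv .$$
Let $D$ be a candidate avoiding $A_0$, and let $D_1$ be a component of $M[D]$.

Suppose that $D_1$ contains a vertex $x\in X$. An induced path from $u$ to $x$ inside $D_1\cup\{u\}$ then lies in $X$, by convexity. Its second vertex is in $A_0\cap D$, a contradiction. So $D_1$ avoids $X$.

The set $D_1$ is connected and is adjacent to an end of $uv$ that lies in $C$. Step 2 now gives $D_1\subseteq T$. Thus $D$ is also a candidate for $\{u,v\}$ in the induced subgraph $H[T\cup\{u,v\}]$. There are at most $\nu^*$ of these.

**Step 5: choosing the anchor.** We follow the two outcomes of Lemma 2.

**Case 1:** $A_0\subseteq\operatorname{hull}(\{u,a\})$ with $a\in X$. Take $A=\{a\}$, which $D^*$ avoids. If a candidate avoids $a$, its complement is convex and contains $u$ and $a$, so the candidate avoids $A_0$. By Step 4, the cost is at most $n\nu^*$.

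**Case 2:** $A_0$ is a clique. Extend it to a maximal clique $Q$ of $M$, and take $Y=Q\cap D^*$ and $A=Q\setminus Y$. Then $D^*$ avoids $A$, and $A\supseteq A_0$. By Step 4, $|\mathcal D(uv,A)|\le\nu^*$. It remains to bound the price.

Let $Z_0$ be the set of common neighbors of $u$ and $v$ in $M$ that lie outside $A_0$. They lie outside $X$, and so they lie in $T$ by Step 2. All edges meeting $Z_0$ are therefore true, and $|Z_0|\le c$.

A maximal clique containing $u$ and $v$ lies in $A_0\cup Z_0$. Since $A_0$ is a clique, this maximal clique is determined by its intersection with $Z_0$. That intersection is a clique of $H$. Hence $m\le\beta$.

If $|Y|\le1$, then $\binom{|Q|}{|Y|}\le n$. Suppose $|Y|\ge2$. All edges meeting $Y$ are true. So $|Y|\le\omega$, and two vertices of $Y$ have the other $|Q|-2$ vertices of $Q$ as common neighbors in $H$. This gives $|Q|\le c+2$ and $\binom{|Q|}{|Y|}\le\beta$.

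In both situations the price is at most $n^2\beta^2$. ∎

**Proof of Theorem 1.** We first show that every call is valid. This is clear for $(V,V)$. In a valid call, each recorded set is ancestral by Lemma 1, and it contains $W\setminus B$. Thus each $W'$ is ancestral. So is
$$W'\setminus B'=(W\setminus B)\ \cup\bigcup_{L\not\supseteq B'}(W'\cap L),$$
where $L$ ranges over the recorded sets.

The algorithm terminates by Theorem 3, whose proof does not use this appendix. The sets $B$ of the calls that finish in step 5 partition $V$.

In such a call, no false edge meets $B$. Otherwise the last round, which tests all candidates inside $B$, would test the set $D^*$ of Lemma 3. By Lemma 1, it would record a set $L$ with $W\setminus B\subseteq L\ne W$, and step 4 would split $B$. So every edge of $\hat G$ is true.

Conversely, let $x\to y$ or $x-y$ be an edge of $G$, and consider the finishing call with $y\in B$. Then $x\in W$, so the edge is added. Hence $\hat G$ has skeleton $H$.

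An arrow of $\hat G$ runs from $W\setminus B$ to $B$. Since $W\setminus B$ is ancestral, it is also an arrow of $G$.

Let $a\to v_1-\cdots-v_r\leftarrow b$ be a complex of $G$. The $v_i$ lie in the set $B$ of one finishing call, and $ab$ is a false edge in that call. So $a,b\notin B$, and the complex appears in $\hat G$.

Conversely, a complex of $\hat G$ is an induced path whose end arrows point inward in $G$. Traverse it in $G$, and take the first backward arrow and the last forward arrow before it. These two arrows bound a complex of $G$, which appears in $\hat G$ by the previous paragraph. It must therefore be the whole path.

So $\hat G$ is equivalent to $G$. The run is identical for all CGs equivalent to $G$, so each arrow of $\hat G$ occurs in all of them. Thus $\hat G$ is the largest CG. ∎

**Proof of Theorem 2.** We bound the last value of $t$ in a call.

- If a false edge meets $B$, then Lemmas 1 and 3 force a split once $t\ge n^2\beta^2\nu^*$.
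- If no false edge meets $B$, then $M[B\cup\{u,v\}]=H[B\cup\{u,v\}]$ for every edge $uv$ with an end in $B$. Every candidate inside $B$ is a candidate of this induced subgraph. So the call ends once $t\ge n\nu^*$.
- In either case, the call ends once $t\ge n2^{n-2}$.

For a fixed edge, the reciprocals of the prices of its anchors sum to at most $2$, since each kind of anchor contributes at most $1$. An anchor of cost at most $t$ has at most $t/\text{price}$ candidates. So a round examines at most $2t$ candidates per edge, and makes at most $n$ tests for each. A call whose last value is $t$ therefore makes $O(n^3t)$ tests. Every split creates at least two nonempty classes, so there are at most $2n-1$ calls. This proves the bound on tests.

For the running time, we must list candidates efficiently. For $R\subseteq W$, let $\Delta(R)$ be the union of the components of $M-\operatorname{hull}(R\cup\{u,v\})$ that are adjacent to both $u$ and $v$. It is a candidate. It contains every candidate avoiding $R$, because complements of candidates are convex.

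Start from $\Delta(A\cup(W\setminus B))$. From each newly found set $D$, generate $\Delta((W\setminus D)\cup\{x\})$ for every $x\in D$. Any candidate properly contained in $D$ lies in one of these smaller sets. So this lists $\mathcal D(uv,A)$ in polynomial time per member.

Maximal cliques can also be listed in polynomial time per member (Tsukiyama et al., 1977). We stop each listing as soon as it shows that the cost exceeds $t$. At most $2t$ anchors of an edge have price at most $t$, so a round takes time $t\,n^{O(1)}$. ∎

## Appendix B. Proofs of the Theorems in Section 4

**Proof of Theorem 3.** A call leaves its loop once $t\ge n2^{n-2}$. Every recorded set meets $B$, so a split produces strictly smaller sets. Hence the algorithm terminates.

We maintain an ordering of the current sets $B$ in which each $W\setminus B$ lies in the union of the earlier sets. When $B$ is split, replace it by its classes, listed in decreasing order of the number of recorded sets that contain them. A vertex of $(W'\cap B)\setminus B'$ lies in every recorded set containing $B'$, and in at least one more. So the property is preserved.

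At the end, undirected edges lie within the sets, and arrows point from earlier sets to later ones. An edge between two sets can be added only by the call for the later one, so no pair receives two edges. Hence $\hat G$ is a CG.

Finally, $M$, the anchors, their costs, the recorded sets, and the stopping conditions are defined from $B$, $W$ and the test answers alone. Order independence follows by induction on the calls. ∎

**Proof of Theorem 4.** Choose $u,v$ with $\nu=\nu(H)$ candidates. Let $G_0$ be the undirected graph $H+uv$. For each candidate $D$, obtain a CG $G_D$ from $H-uv$ by directing all edges between $V\setminus D$ and $D$ into $D$.

Say that a test $A_1\perp\!\!\!\perp A_2\mid S$ *detects* $D$ if its answers in $G_D$ and $G_0$ differ. Put $U=A_1\cup A_2\cup S$. We claim that detection requires both of the following:

(i) $U\cap D=\emptyset$;

(ii) $U$ meets the interior of every $u$–$v$ path of $H-uv$ that avoids $D$.

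Let $R$ consist of $V\setminus D$ and the components of $H[D]$ that meet $U$. This set is ancestral in $G_D$, and no edge of $((G_D)_R)^m$ joins $An(U)$ to $R\setminus An(U)$. On $An(U)$, that graph agrees with the moral graph of $An(U)$. So the test may be evaluated in $((G_D)_R)^m$. Also, $R$ is convex in $G_0$, so the test has the same answer in $G_0$ and in $G_0[R]$.

Moralizing $(G_D)_R$ can add only the edge $uv$, and does so exactly when $U$ meets $D$. If (i) fails, the two graphs therefore coincide. If (i) holds and (ii) fails, they differ only in $uv$, and this edge can be replaced by a path whose interior avoids $S$. In both cases the answers agree, which proves the claim.

Next, we show that a test detects at most one candidate. Suppose it detects $D\neq D'$. We may assume that a component $D_1$ of $H[D]$ is not contained in $D'$. By (i), $D_1$ avoids $U$.

- If $D_1\cap D'=\emptyset$, then a $u$–$v$ path through $D_1$ contradicts (ii) for $D'$.
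- Otherwise, some $x\in D_1\setminus D'$ is adjacent to $D'$. By Definition 1, $x$ is adjacent to both $u$ and $v$. The path $u,x,v$ contradicts (ii) for $D'$.

The test $u\perp\!\!\!\perp v\mid V\setminus(D\cup\{u,v\})$ detects $D$, and hence no other candidate. So $G_0$ and the $\nu$ graphs $G_D$ are pairwise inequivalent.

Now let a learner make at most $q$ tests on CGs with skeleton $H$. Fix its random choices, and give it the answers of $G_0$ for up to $q$ tests. For all but at most $q$ candidates $D$, these are also the answers of $G_D$. Choose $D$ uniformly at random.

**Case 1:** $uv$ is an edge of $H$. Then $G_0$ has skeleton $H$, so the runs on $G_0$ and $G_D$ differ with probability at most $q/\nu$. The output is equivalent to $G_0$ with probability at least $2/3$ in the first run, and at most $1/3$ in the second. So $q\ge\nu/3$.

**Case 2:** $uv$ is not an edge of $H$. Then every $G_D$ has skeleton $H$. All undetected candidates lead to the same output, which is correct for at most one of them. So $2/3\le(q+1)/\nu$. ∎

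**Lemma 4.** *Let $H$ be a graph of maximum degree $k$, and let $Z$ be the set of common neighbors of two vertices $u,v$.*

*(a) If $Z'\subseteq Z$ is a clique or an independent set, then $\nu(H[Z'\cup\{u,v\}])\ge2^{|Z'|}$.*

*(b) The number of candidates for $\{u,v\}$ is at least the number of cliques contained in $Z$.*

*(c) $2^{\theta(H)}\le\nu^*(H)\le 2^{\min\{\theta(H)+c(H),\,k\}}$.*

**Proof.** For (a), every subset of $Z'$ is a candidate in that subgraph.

For (b), let $K\subseteq Z$ be a clique. The components of $H-(K\cup\{u,v\})$ that are adjacent to both $u$ and $v$ form a candidate $D$. It determines $K$, since $Z\setminus D=K$.

For the lower bound in (c), any union of path interiors of a theta is a candidate in that theta.

For the upper bound, call a set a *piece* if it is a single vertex of $Z$, or a component of $H-(Z\cup\{u,v\})$ adjacent to both $u$ and $v$. Shortest paths through the pieces of the second kind form an induced theta. So there are at most $c(H)+\theta(H)$ pieces. There are also at most $k$, since the pieces are disjoint and each contains a neighbor of $u$.

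Let $D$ be a candidate. Every component of $H[D]$ has its neighborhood in $(Z\setminus D)\cup\{u,v\}$. It is therefore a component of $H-((Z\setminus D)\cup\{u,v\})$, and it either meets $Z$ or is itself a piece. So $D$ is determined by the pieces that it contains. The same argument applies in every induced subgraph. ∎

**Proof of Theorem 5.** A learner needs at least one test on two vertices, and $\max\{1,\nu/3-1\}\ge\nu/6$. Since $\mathcal H$ is hereditary, Theorem 4 gives
$$\mathrm{OPT}_{\mathcal H}(n)\ \ge\ \nu^*(H)/6\qquad\text{for all }H\in\mathcal H\text{ with }2\le |V(H)|\le n. \tag{1}$$

Suppose that the codegree is unbounded. By Ramsey's theorem, $\mathcal H$ contains a graph consisting of two vertices and $n-2$ common neighbors that form a clique or an independent set. Lemma 4(a) and (1) give $\mathrm{OPT}_{\mathcal H}(n)\ge2^n/24$. Theorem 2 gives the upper bound $O(n^52^n)$.

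Suppose that the codegree is at most $c$. Lemma 4(c) and (1) give $\mathrm{OPT}_{\mathcal H}(n)\ge2^{\theta_{\mathcal H}(n)}/6$. Theorem 2, Lemma 4(c), and the inequality $\beta\le2^{c+2}$ give the upper bound $O(8^c n^6 2^{\theta_{\mathcal H}(n)})$.

The lower bounds show that (a) implies (b). The time bound in Theorem 2 shows that (b) implies (c). Theorem 1 shows that (c) implies (a). ∎

**Proof of Theorem 6.** Put $\lambda=\log_2\nu^*(H)$. By (1), $\lambda\le\log_2(6q)$. By Lemma 4(a), cliques and independent sets inside a common neighborhood have at most $\lambda$ vertices. In particular, $\omega(H)\le\lambda+2$.

Every graph on $4^r$ vertices has a clique or an independent set of size $r+1$ (Erdős and Szekeres, 1935). So $c(H)\le4^\lambda$, and $\beta(H)\le(4^\lambda+3)^{\lambda+2}$. The result now follows from Theorem 2. ∎

## Appendix C. Evaluation

### C.1 The Classes in Table 1

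For maximum degree $k$, we have $\beta\le2^{k+2}$ and $\nu^*\le2^k$. Theorem 2 then gives $O(8^kn^6)$.

A graph with no $K_{2,r}$ minor has $c<r$ and $\theta<r$.

In the third class, the codegree is bounded. An induced $s$-theta with $s\ge3$ must use $s$ whole paths of a defining graph with $t\ge s$. It therefore has at least $s^2+2$ vertices, and equality is attained. So $\theta_{\mathcal H}(n)=\sqrt n+O(1)$.

For girth at least $g\ge5$, the codegree is at most one. All but at most one of the paths of a theta have length at least $\lceil g/2\rceil$. The thetas with nonadjacent ends and all paths of exactly this length belong to the class. So $\theta_{\mathcal H}(n)=n/(\lceil g/2\rceil-1)+O(1)$.

Each class in the last row contains all graphs $K_{2,t}$ or all complete graphs, and so has unbounded codegree.

### C.2 Random Skeletons

**Proof of Theorem 7.** Include each edge independently with probability $1/2$, and put $r=\lceil3\log_2n\rceil$. With probability $1-o(1)$, the following hold:

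1. There is no clique of size $r$.
2. Any two disjoint sets of size $r$ are joined by an edge.
3. Every set of at most $\frac12\log_2n$ vertices has at least $\sqrt n/2$ common neighbors.
4. Some vertex has degree at least $n/3$.

Indeed, union bounds and Chernoff's inequality bound the four failure probabilities by $n^r2^{-r(r-1)/2}$, $n^{2r}2^{-r^2}$, $n^{O(\log n)}e^{-\Omega(\sqrt n)}$ and $e^{-\Omega(n)}$, respectively. Property 4 gives the claim about the PC-like algorithm, which makes at least $2^{k-1}$ tests.

For the upper bound, property 1 gives $\beta=n^{O(\log n)}$. Fix an induced subgraph and a pair $u,v$ in it. There are $n^{O(r)}$ candidates with fewer than $3r$ vertices.

Let $D$ be a candidate with at least $3r$ vertices. Some component of $H[D]$ has at least $r$ vertices. Otherwise the components could be divided into two groups with at least $r$ vertices each, contradicting property 2. By the same property, the remaining components have fewer than $r$ vertices in total.

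The large component is determined by one of its vertices and its neighborhood in the induced subgraph. This neighborhood is a clique of $H+uv$, so it has at most $r$ vertices. Hence $\nu^*=n^{O(\log n)}$, and Theorem 2 gives the upper bound.

For the lower bound, fix $u,v$ and put $s=\lfloor\frac12\log_2n\rfloor-2$. Choose $s$ vertices in turn, each adjacent to $u$, to $v$, and to all earlier choices. By property 3, the common neighborhood of $u$ and $v$ contains at least $(\sqrt n/2)^s/s!=n^{\Omega(\log n)}$ cliques. Lemma 4(b) and Theorem 4 complete the proof. ∎

## References

S. Asmussen and D. Edwards. Collapsibility and response variables in contingency tables. *Biometrika*, 70, 1983.

D. Colombo and M. H. Maathuis. Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, 15, 2014.

P. Duchet. Convex sets in graphs, II. Minimal path convexity. *Journal of Combinatorial Theory, Series B*, 44, 1988.

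P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2, 1935.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

M. Frydenberg. The chain graph Markov property. *Scandinavian Journal of Statistics*, 17, 1990.

M. A. Javidian, M. Valtorta, and P. Jamshidi. Learning LWF chain graphs: an order independent algorithm. arXiv:2005.14037, 2020a.

M. A. Javidian, M. Valtorta, and P. Jamshidi. Learning LWF chain graphs: a Markov blanket discovery approach. In *UAI*, 2020b.

L. Kook and S. W. Mogensen. Exact graph learning via integer programming. arXiv:2601.20589, 2026.

T. Korhonen, F. V. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. In *AISTATS*, 2024.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

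S. L. Lauritzen and N. Wermuth. Graphical models for associations between variables, some of which are qualitative and some quantitative. *Annals of Statistics*, 17, 1989.

H.-G. Leimer. Optimal decomposition by clique separators. *Discrete Mathematics*, 113, 1993.

Z. Ma, X. Xie, and Z. Geng. Structural learning of chain graphs via decomposition. *Journal of Machine Learning Research*, 9, 2008.

C. Meek and K. Sadeghi. Characterizing and identifying separable graphical models. arXiv:2607.01057, 2026.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *KDD Workshop on Causal Discovery*, 2021.

J. M. Peña. Faithfulness in chain graphs: the Gaussian case. In *AISTATS*, 2011.

J. M. Peña, D. Sonntag, and J. Nielsen. An inclusion optimal algorithm for chain graph structure learning. In *AISTATS*, 2014.

K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. In *ICML*, 2024.

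D. Sonntag, M. Järvisalo, J. M. Peña, and A. Hyttinen. Learning optimal chain graphs with answer set programming. In *UAI*, 2015.

M. Studený. A recovery algorithm for chain graphs. *International Journal of Approximate Reasoning*, 17, 1997.

S. Tsukiyama, M. Ide, H. Ariyoshi, and I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM Journal on Computing*, 6, 1977.

J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence queries. In *AISTATS*, 2024.
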